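\documentclass[a4paper,3p,sort&compress,final]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\Var}[1]{\mathcal{#1}}
\newcommand{\tensor}[1]{\mathfrak{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\deriv}[2]{\mathrm{d}_{#2}#1}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\va}{\vect a}\newcommand{\vb}{\vect b}\newcommand{\vc}{\vect c}
\newcommand{\vd}{\vect d}\newcommand{\ve}{\vect e}\newcommand{\vf}{\vect f}
\newcommand{\vp}{\vect p}\newcommand{\vs}{\vect s}\newcommand{\vu}{\vect u}
\newcommand{\vv}{\vect v}\newcommand{\vw}{\vect w}\newcommand{\vx}{\vect x}
\newcommand{\vy}{\vect y}\newcommand{\vz}{\vect z}

\begin{document}

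\title{Conditional lower bounds matching the local convergence conditions of the Riemannian Gauss--Newton method for third-order tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider refining a rank decomposition of a real third-order tensor to a best one in a given ball, where the rank is part of the input and the starting terms have norms between $1$ and $2$. Let $\kappa$ be the geometric condition number of the solution. The Riemannian Gauss--Newton method succeeds in polynomial time if the initial error is at most $1/(50\kappa)$ and the residual is at most $1/(50\kappa^2)$. We prove that the problem is NP-hard if the residual may be $5/\kappa^2$. Under the exponential time hypothesis, it also has no polynomial-time algorithm if the residual is zero and the initial error may be $14/\kappa$.
\end{abstract}

\maketitle

\section{Introduction}
Nonlinear least squares problems are often solved in two stages: a rough solution is found first, and a local method then refines it. We ask how rough the first solution may be, and how noisy the data, before the second stage becomes intractable. We study this for the \textit{tensor rank decomposition} (TRD) problem. Let $\Var S\subset\R^N$, $N=m_1m_2m_3$, be the manifold of $m_1\times m_2\times m_3$ tensors of rank $1$, let $\Var M=\Var S^{r}\subset\R^{rN}$, and let $\Phi:\Var M\to\R^N$ add up the $r$ terms. For a given tensor $\tensor A$ one minimizes
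\[
 f(\vx)=\tfrac12\|F(\vx)\|^2,\qquad F(\vx)=\Phi(\vx)-\tensor A,\qquad \vx\in\Var M .
\]
Vectors, matrices and tensors carry the Euclidean norm, and linear operators the spectral norm. The \textit{geometric condition number} \cite{BC,BVjoin} of $\vx$ is $\kappa(\vx)=1/\varsigma_m(\deriv{\Phi}{\vx})$, where $m=\dim\Var M$ and $\varsigma_m$ is the $m$th largest singular value. Varying a single term shows that $\kappa(\vx)\ge1$.

Breiding and Vannieuwenhoven \cite[Theorem 1]{BV} proved that the Riemannian Gauss--Newton (RGN) method converges from $\vx_0$ to a local minimizer $\vx_\star$ with $\kappa=\kappa(\vx_\star)<\infty$ if
\begin{equation}\label{eq:cond}
 \|\vx_0-\vx_\star\|\le\frac{\alpha}{\kappa}\qquad\text{and}\qquad\|F(\vx_\star)\|\le\frac{\beta}{\kappa^2},
\end{equation}
where $\alpha,\beta>0$ are small constants that depend on the problem. They also found that their estimates can be pessimistic for ill-conditioned TRDs. It is natural to blame the method. In particular, the second condition arises because RGN discards a part of the Hessian, so one might expect a more elaborate method to do without it.

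This letter shows that, in the worst case and under standard complexity assumptions, both conditions belong to the problem. No polynomial-time algorithm, local or not, can relax either of them by more than an absolute constant. The precise statement is Theorem~\ref{thm:main}.

\section{The refinement problem}
Once $\alpha$ or $\beta$ is large, several local minimizers can satisfy \eqref{eq:cond}, and no algorithm can converge to all of them. To exclude this trivial obstruction, we ask only for one that is best in a given open ball $B_\Delta(\vx_0)$.

\begin{definition}[Refinement]
An \emph{instance} consists of a rational tensor $\tensor A$, a point $\vx_0\in\Var M$ whose terms are rational with norms in $[1,2]$, a rational $\Delta>0$, and an integer $K\ge2$ written in unary. Its length in bits is $L$. A \emph{target} is a minimizer $\vx_\star$ of $f$ on $B_\Delta(\vx_0)\cap\Var M$ that satisfies $\kappa=\kappa(\vx_\star)\le K$ and \eqref{eq:cond}. The problem $\Refine(\alpha,\beta)$ is to compute a point within distance $1/K$ of some target, under the promise that a target exists.
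\end{definition}

Some normalization of the terms is necessary, because $\kappa$ is invariant under scaling. As $K$ is unary, a polynomial-time algorithm may spend time polynomial in the condition number and the inverse accuracy.

An RGN step maps $\vx$ to $R_{\vx}(-(\deriv{F}{\vx})^\dagger F(\vx))$. We use the retraction for which $R_{\vx}(\xi)$ consists of the rank-$1$ truncated higher-order singular value decompositions of the terms of $\vx+\xi$; compare \cite{BVtr}. The error of this truncation is at most $\sqrt3$ times the distance to $\Var S$ \cite[Chapter 10]{Hackbusch}. The next lemma makes the constants in \cite{BV} independent of the format and the rank.

\begin{lemma}\label{lem:segre}
Let $\tensor x,\tensor y\in\Var S$, let $P_{\tensor x},P_{\tensor y}$ be the orthogonal projections onto their tangent spaces, and put $t=\|\tensor x-\tensor y\|/\|\tensor y\|$. Then $\|P_{\tensor x}-P_{\tensor y}\|\le3t$ and $\|\tensor y-P_{\tensor x}\tensor y\|\le\sqrt3\,t^2\|\tensor y\|$.
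\end{lemma}
\begin{proof}
The sine $s_k$ of the angle between the $k$th factors is at most the sine of the angle between $\tensor x$ and $\tensor y$, so $s_k\le t$. Let $\pi_k$ project the $k$th mode onto the $k$th factor of $\tensor x$. Then $P_{\tensor x}=\pi_1\pi_2+\pi_1\pi_3+\pi_2\pi_3-2\pi_1\pi_2\pi_3$. This is affine in each $\pi_k$, with an orthogonal projection as coefficient. Replacing the $\pi_k$ one at a time by those of $\tensor y$ gives the first bound. The second follows from $\|\tensor y-P_{\tensor x}\tensor y\|^2\le\|\tensor y\|^2\sum_{k<l}s_k^2s_l^2$.
\end{proof}

\section{Main result: Optimality of the convergence conditions}
All algorithms are deterministic. The \textit{exponential time hypothesis} (ETH) is equivalent to the existence of $c>0$ such that 3SAT with $\ell$ clauses cannot be decided in time $\Oh(2^{c\ell})$ \cite{IPZ}. It implies $\mathrm P\ne\mathrm{NP}$.

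\begin{theorem}\label{thm:main}
The following holds for third-order tensors, with the format and the rank as part of the input.
\begin{enumerate}
\item (Upper bound): The RGN method solves $\Refine(\frac1{50},\frac1{50})$ in $\Oh(\log K)$ steps and polynomial time.
\item (Residual): For every constant $\alpha>0$, the problem $\Refine(\alpha,5)$ is NP-hard.
\item (Radius): Under ETH, no algorithm solves $\Refine(14,0)$ in time $L^{o(\log L)}$. For every constant $0<\epsilon<1$, the problem $\Refine(\kappa^\epsilon,0)$ is NP-hard. Both claims remain true if the output need only be within $1/K$ of some point of $\Phi^{-1}(\tensor A)$, however far from $\vx_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first part is the argument of \cite{BV} with explicit constants; see \cite{XH} for later convergence results for TRDs. The contribution lies in the other two parts. The sharp radius of Newton's method \cite{TW} and the recent lower bounds on the number of linearizations in Gauss--Newton-type methods \cite{YG} concern restricted classes of algorithms and general smooth maps. Computing tensor rank and low-rank approximations is known to be hard \cite{Hastad,HL,Shitov,SWZ}. To our knowledge, those reductions neither supply a starting point nor control the condition number, so they say nothing about \eqref{eq:cond}.
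\end{remark}

\begin{remark}
The second part concerns best minimizers in the ball; we do not claim that finding an arbitrary local minimizer is hard. The rank of our instances grows with their size, and the constants are not optimized. We do not know whether $\Refine(\alpha,0)$ is NP-hard for some constant $\alpha$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $\vx_\star$ be a target. Its terms have norm at least $0.98$, since $\kappa\ge1$. Let $\vx\in\Var M$ with $e:=\|\vx-\vx_\star\|\le1/(50\kappa)$. Write $\Sigma:\R^{rN}\to\R^N$ for summation, $P$ and $P_\star$ for the projections onto the tangent spaces at $\vx$ and $\vx_\star$, and put $J=\Sigma P$, $J_\star=\Sigma P_\star$, $\vw=\vx_\star-P\vx_\star$. Lemma~\ref{lem:segre} and the Cauchy--Schwarz inequality give $\|J-J_\star\|\le3.07e$ and $\|\vw\|,\|\Sigma\vw\|\le1.77e^2$. By Weyl's inequality, $J$ has rank $m$ and $\|J^\dagger\|\le1.07\kappa$. From $P\vx=\vx$ we get $F(\vx)=F(\vx_\star)+J(\vx-\vx_\star)-\Sigma\vw$. Since $J_\star^TF(\vx_\star)=0$,
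\[
 \vx-J^\dagger F(\vx)-\vx_\star=-\vw+J^\dagger\Sigma\vw-(J^TJ)^\dagger(J-J_\star)^TF(\vx_\star).
\]
The norm of this vector is at most $3.67\kappa e^2+3.52\kappa^2\|F(\vx_\star)\|e\le0.144e$. Retracting multiplies the bound by at most $1+\sqrt3$, so the next iterate has error at most $0.4e$.

The direction is computed exactly by rational linear algebra. Each tensor to be truncated is within $0.003$ of a term of $\vx_\star$, so the leading singular values of its flattenings are well separated. Hence the retraction can be computed in polynomial time to accuracy $1/(100K)$, with factors rounded to $\Oh(\log(rNK))$ bits. The errors then satisfy $e_{k+1}\le0.4e_k+1/(100K)$. They stay below $1/(50\kappa)$ and reach $1/K$ in $\Oh(\log K)$ steps.
\end{proof}

\section{Tensors that simulate quadratic equations}
We construct a decomposition $\vx^\circ$ at which $\deriv{\Phi}{\vx^\circ}$ has an $n$-dimensional kernel. Near $\vx^\circ$, the TRD problem reduces to a prescribed quadratic least squares problem on this kernel. The point is that the reduction loses only a factor of about $3$ in distances and in condition numbers, for all large $n$.

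Adjoining rank-$1$ slices to a tensor, at the price of one term each, allows their span to be subtracted from the other slices. This classical device underlies the reductions in \cite{Hastad,Shitov}. We need a version that frees a single matrix of higher rank and is otherwise rigid. It rests on the following configuration of constant size.

\begin{lemma}\label{lem:circuit}
There are a set $G$ of size $2^{16}$, divided into parts $G_1,\dots,G_{16}$ of size $2^{12}$, and rational vectors $\va_\gamma\in\R^A$, $\vb_\gamma\in\R^{A'}$ for $\gamma\in G$, with squared norms in $[1,\frac32]$, such that $D_\gamma=\va_\gamma\otimes\vb_\gamma$ and $\Var D=\operatorname{span}\{D_\gamma\}$ satisfy:
\begin{enumerate}
\item[(a)] The $\va_\gamma$ and the $\vb_\gamma$ sum to zero over each part, and $\sum_\gamma\lambda_\gamma D_\gamma=0$ if and only if $\lambda$ is constant.
\item[(b)] Every matrix of rank $1$ in $\Var D$ is a multiple of some $D_\gamma$.
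\item[(c)] $\Var D\cap(\R^A\otimes\vb_\gamma+\va_\gamma\otimes\R^{A'})=\R D_\gamma$ for every $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G=\mathbb F_2^{16}$, let $G_0$ be a subgroup of order $16$, and take the cosets of $G_0^\perp$ as parts. We claim that $G\setminus G_0$ has a partition $A\cup A'$ such that, whenever $\{g_1,g_2\}\cap\{g_3,g_4\}=\emptyset$, some $g$ satisfies $g+g_1,g+g_2\in A$ and $g+g_3,g+g_4\in A'$. Choose the partition at random. The $g_i$ lie in a subgroup of order $16$, at least $4080$ of whose cosets avoid $G_0$. Trying one $g$ from each gives independent trials with success probability at least $1/16$. The claim follows from $|G|^4(15/16)^{4080}<1$.

Let $\va_\gamma=((-1)^{g\cdot\gamma})_{g\in A}$ and $\vb_\gamma=((-1)^{g\cdot\gamma})_{g\in A'}$, each family scaled by a suitable rational number. The sums over the parts vanish because $A$ and $A'$ avoid $G_0$. The $(g,g')$ entry of $\sum\lambda_\gamma D_\gamma$ is $y(g+g')$, where $y$ is a fixed multiple of the Fourier transform of $\lambda$. By the claim, $A+A'=G\setminus\{0\}$. This proves (a).

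Let $s,t,s',t'\ne0$ with $s+t=s'+t'$. Applying the claim to $(0,s+t',s,s')$ yields a submatrix, possibly with repeated rows or columns, equal to
$\left[\begin{smallmatrix}y(s)&y(s')\\y(t')&y(t)\end{smallmatrix}\right]$.
In (b) we therefore have $y(s)y(t)=y(s')y(t')$. Taking $s=t$ and $s'=t'$ shows that $y^2$ is constant on $G\setminus\{0\}$, say $1$. The function $\chi(s+t):=y(s)y(t)$ is well defined on $G$. For $s\notin\{0,g,g'\}$ we find $\chi(g)\chi(g')=y(s)^2y(s+g)y(s+g')=\chi(g+g')$. So $\chi$ is a character and $y=\pm\chi$ on $G\setminus\{0\}$, which proves (b). In (c), multiplying $y$ by a character reduces to $\gamma=0$. Then $y(s)+y(t)=y(s')+y(t')$, and the same choice shows that $y$ is constant on $G\setminus\{0\}$.
\end{proof}

\subsection{The construction}
Write $\va^2=\va\otimes\va$ and $\va\vee\vb=\va\otimes\vb+\vb\otimes\va$. Let $n\ge2$ and let $\Var V=\Var P\oplus\Var U\oplus\Omega$ be the orthogonal sum of spaces with orthonormal bases $\vp_0,\dots,\vp_{2n}$; $\vu_0,\vu_1,\dots,\vu_n,\vu_\infty$; and $\omega_1,\dots,\omega_{2n}$. We identify $\R^n$ with the span of $\vu_1,\dots,\vu_n$. In this section $1\le i\le n$ and $0\le j\le2n$.

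The data are a number $\theta\ge0$, a space $\Var W$ of symmetric $n\times n$ matrices with zero diagonal, and a matrix $B$ in the orthogonal complement $\Var W^\perp$ of $\Var W$ in $\Var U\otimes\Var U$. We assume that $\Var W$ has a \textit{sparse basis}: each member has at most $16$ nonzero entries, all $\pm1$, and at one of them all other members vanish. The map to be simulated is
\begin{equation}\label{eq:Q}
 Q:\R^n\to\Var W^\perp,\qquad Q(\vz)=P_{\Var W^\perp}(\vz^2)+\theta\,\vu_0\vee\vz+\theta^2\vu_0^2+\|\vz\|^2\vu_\infty^2,
\end{equation}
where $P_{\Var W^\perp}$ is the orthogonal projection. Put
\begin{align*}
 R_i&=\vp_0\otimes\vu_i+\vp_i\otimes\vu_\infty,& R_{n+i}&=(\vp_i-\vp_{n+i})\otimes\vu_\infty,\\
 C_i&=\vu_i\otimes\vp_0+\vu_\infty\otimes\vp_i,& C_{n+i}&=\vu_\infty\otimes(\vp_i+\vp_{n+i}).
\end{align*}
We call $R_l+\omega_l^2$ and $C_l-\omega_l^2$ the two \textit{wires} with index $l$, where $1\le l\le2n$. Let $T_\mu$ run through the wires and the sparse basis of $\Var W$; these matrices are linearly independent. Put $\eta_\mu=\frac12$ for wires and $\eta_\mu=n^{-3}$ otherwise. Write $T_\mu=\sum_{k=1}^{16}\va'_{\mu k}\otimes\vb'_{\mu k}$, using one product of signed basis vectors for each nonzero entry and padding with zero vectors.

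For every $\mu$, enlarge the matrices in $\Var V\otimes\Var V$ by a new copy of $A$ as rows and of $A'$ as columns. We call these the \textit{$\mu$-rows} and \textit{$\mu$-columns}, and their intersection the \textit{$\mu$-block}. With $\va_\gamma^\mu,\vb_\gamma^\mu$ denoting the corresponding copies of $\va_\gamma,\vb_\gamma$, define for $\nu=(\mu,\gamma)$ and $\gamma\in G_k$
\[
 Y_\nu=(\va^\mu_\gamma+\eta_\mu\va'_{\mu k})\otimes(\vb^\mu_\gamma+\eta_\mu\vb'_{\mu k}).
\]
These matrices have norms in $[1,2]$ and vanish on $\Var P\otimes\Var P$. By Lemma~\ref{lem:circuit}(a),
\begin{equation}\label{eq:sum}
 \textstyle\sum_{\gamma\in G}Y_{\mu\gamma}=2^{12}\eta_\mu^2\,T_\mu,
\end{equation}
and the $\mu$-block of $\sum_\nu\lambda_\nu Y_\nu$ vanishes exactly when $\lambda_{\mu\gamma}$ does not depend on $\gamma$. In particular, the $Y_\nu$ are linearly independent.

The third mode has an orthonormal basis consisting of $\ve_0,\dots,\ve_n$ and one vector $\ve_\nu$ for each $\nu$. Put $\vc_0=\ve_0$, $\vc_i=\ve_0+\ve_i$, $\vc_{n+i}=\ve_i$. Let $\vx^\circ$ have the terms $\vp_j^2\otimes\vc_j$ and $Y_\nu\otimes\ve_\nu$, and define
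\[
 \tensor A=\Phi(\vx^\circ)+(\theta\,\vp_0\vee\vu_0+B)\otimes\ve_0 .
\]
The numbers $r,m_1,m_2,m_3$ are $\Oh(n^2)$. For $\vz\in\R^n$ let
\[
 X_0=(\vp_0+\theta\vu_0+\vz)^2,\qquad X_i=(\vp_i+z_i\vu_\infty)^2,\qquad X_{n+i}=(\vp_{n+i}+z_i\vu_\infty)\otimes(\vp_{n+i}-z_i\vu_\infty).
\]
Expanding gives
\[
 \textstyle\sum_jX_j\otimes\vc_j=\sum_j\vp_j^2\otimes\vc_j+\bigl(\theta\,\vp_0\vee\vu_0+Q(\vz)\bigr)\otimes\ve_0+\sum_\mu T_\mu\otimes\vd_\mu .
\]
Here $\vd_\mu=z_i\ve_0$ for the wires with index $i$, and $\vd_\mu=z_i\ve_i$ for those with index $n+i$. For the other $\mu$ we have $\vd_\mu=\lambda_\mu\ve_0$, where $P_{\Var W}(\vz^2)=\sum\lambda_\mu T_\mu$ and $|\lambda_\mu|\le\|\vz\|^2$. Let $\vx(\vz)\in\Var M$ have the terms $X_j\otimes\vc_j$ and $Y_\nu\otimes(\ve_\nu-2^{-12}\eta_\mu^{-2}\vd_\mu)$. By \eqref{eq:sum},
\begin{equation}\label{eq:exact}
 F(\vx(\vz))=(Q(\vz)-B)\otimes\ve_0 .
\end{equation}
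The starting point is $\vx_0:=\vx(0)$. Conversely, for $\vx\in\Var M$ let $\vz(\vx)\in\R^n$ consist of the entries at $\vp_0\otimes\vu_i\otimes\ve_0$ of the term with index $j=0$. Then $\vz(\vx(\vz))=\vz$.

\subsection{Distances and condition numbers}
From now on $\Oh$ hides absolute constants, and $\Oh^*$ hides factors bounded by a fixed polynomial in $n$. Let $J=\deriv{\Phi}{\vx^\circ}$, and let $\zeta$ be the derivative of $\vz\mapsto\vx(\vz)$ at $\vz=0$ for $\theta=0$. The three kinds of terms $X_j\otimes\vc_j$ contribute $2\|\vz\|^2$, $4\|\vz\|^2$ and $2\|\vz\|^2$ to $\|\zeta(\vz)\|^2$. Each of the four wires belonging to $z_i$ contributes at most $2^{16}\cdot2^{-20}\cdot4z_i^2$. Hence
\begin{equation}\label{eq:three}
 \|\zeta(\vz)\|\le3\|\vz\| .
\end{equation}

\begin{lemma}\label{lem:kernel}
Every $\xi\in\mathrm T_{\vx^\circ}\Var M$ satisfies $\|\xi-\zeta(\vz)\|=\Oh^*(\|J\xi\|)$, where $z_i$ is the entry at $\vp_0\otimes\vu_i\otimes\ve_0$ of the component of $\xi$ with index $j=0$.
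\end{lemma}
\begin{proof}
Write $\approx$ for equality up to $\Oh^*(\|J\xi\|)$. The components of $\xi$ have the form
\[
 (\vv_j\otimes\vp_j+\vp_j\otimes\vw_j)\otimes\vc_j+\vp_j^2\otimes\vf_j\qquad\text{and}\qquad Z_\nu\otimes\ve_\nu+Y_\nu\otimes\vf_\nu,
\]
with $\vv_j,\vw_j\perp\vp_j$. If $Y_\nu=\vy\otimes\vy'$ and $\nu=(\mu,\gamma)$, then $Z_\nu=\dot\vy\otimes\vy'+\vy\otimes\dot\vy'$. By adjusting $\vf_\nu$, we can take the $\mu$-parts of $\dot\vy$ and $\dot\vy'$ orthogonal to $\va_\gamma$ and $\vb_\gamma$. As the configuration in Lemma~\ref{lem:circuit} is fixed, its linear statements (a) and (c) hold stably, with absolute constants.

The slice $\ve_\nu$ of $J\xi$ is $Z_\nu+M$, where $M$ is a combination of the $Y_{\nu'}$ and the $\vp_j^2$. Its $\mu$-block and (c) show that the $\mu$-parts of $\dot\vy,\dot\vy'$ are $\approx0$. Thus the $\mu'$-blocks of $Z_\nu$, and therefore of $M$, are $\approx0$ for all $\mu'$. By (a) and \eqref{eq:sum}, $M\approx0$ outside $\Var V\otimes\Var V$. The $\mu$-rows and $\mu$-columns of the slice now give $\dot\vy'\approx0$ and $\dot\vy\approx0$. So $Z_\nu\approx0$ for all $\nu$.

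Next consider the part of $J\xi$ in $\Var P\otimes\Var P$. It gives $\vf_j\approx0$ and $\langle\vv_j,\vp_l\rangle\vc_j+\langle\vw_l,\vp_j\rangle\vc_l\approx0$ for $l\ne j$. The angle between $\vc_j$ and $\vc_l$ lies in $[\frac\pi4,\frac\pi2]$, so the $\Var P$-parts of all $\vv_j,\vw_j$ are $\approx0$. The $\mu$-blocks and (a) give $\vf_{\mu\gamma}\approx-2^{-12}\eta_\mu^{-2}\vd_\mu$ for some vectors $\vd_\mu$. What remains is
\begin{equation}\label{eq:linear}
 \textstyle\sum_j(\vv_j\otimes\vp_j+\vp_j\otimes\vw_j)\otimes\vc_j\approx\sum_\mu T_\mu\otimes\vd_\mu .
\end{equation}
The part in $\Var U\otimes\Var U$ gives $\vd_\mu\approx0$ for the sparse basis. The part in $\Omega\otimes\Omega$ shows that both wires with index $l$ have $\vd_\mu\approx\vd_l$ for a common vector $\vd_l$. The rows $\vp_0$, $\vp_{n+i}$ and $\vp_i$ read
\[
 \textstyle\vw_0\otimes\ve_0\approx\sum_i\vu_i\otimes\vd_i,\qquad \vw_{n+i}\otimes\ve_i\approx-\vu_\infty\otimes\vd_{n+i},\qquad\vw_i\otimes(\ve_0+\ve_i)\approx\vu_\infty\otimes(\vd_i+\vd_{n+i}).
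\]
The first yields $\vd_i\approx z_i\ve_0$ and $\vw_0\approx\vz$. The second makes $\vd_{n+i}$ approximately a multiple of $\ve_i$, and the third identifies this multiple as $z_i\ve_i$. Hence $\vw_i\approx z_i\vu_\infty\approx-\vw_{n+i}$. The columns $\vp_j$ then give $\vv_0\approx\vz$ and $\vv_i\approx\vv_{n+i}\approx z_i\vu_\infty$. These are the components of $\zeta(\vz)$.
\end{proof}

\begin{proposition}\label{prop:local}
There is an absolute constant $c_0$ with the following property. Let $0<\delta\le n^{-c_0}$, $\theta\le\delta$ and $\|B\|\le4\delta^2$. If $\vx\in\Var M$ satisfies $\|\vx-\vx_0\|\le\sqrt\delta$ and $\|F(\vx)\|\le2\delta^2$, then $\vz=\vz(\vx)$ has norm $\Oh(\delta)$ and
\begin{align}
 \|\vx-\vx_0\|&\le3\|\vz\|+\Oh^*(\delta^2),\label{eq:dist}\\
 \|Q(\vz)-B\|&\le(1+\Oh(n^{-5}))\,\|F(\vx)\|+\Oh^*(\delta^3),\label{eq:res}\\
 \kappa(\vx)^{-1}&\ge(\tfrac13-\Oh(n^{-5}))\,\varsigma_n(\deriv{Q}{\vz})-\Oh^*(\delta^2).\label{eq:kappa}
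\end{align}
\end{proposition}
\begin{proof}
We first construct a linear map $\Pi:\R^N\to\Var W^\perp$ with
\begin{equation}\label{eq:Pi}
 \Pi J=0,\qquad\|\Pi\|\le1+\Oh(n^{-5}),\qquad\Pi(M\otimes\ve_0)=P_{\Var W^\perp}M\ \text{ for }M\in\Var V\otimes\Var V .
\end{equation}
Let $M$ be the slice $\ve_0$ of the argument. For each $\mu$ that is not a wire, write the orthogonal projection of the $\mu$-block of $M$ onto $\Var D$ as $\sum_\gamma\lambda_{\mu\gamma}D_\gamma$ with $\sum_\gamma\lambda_{\mu\gamma}=0$. The value of $\Pi$ is $P_{\Var W^\perp}(M-\sum\lambda_{\mu\gamma}Y_{\mu\gamma})$. The third property is clear. The second holds because $\sum|\lambda_{\mu\gamma}|=\Oh(n\|M\|)$ and $\|P_{\Var W^\perp}Y_{\mu\gamma}\|\le n^{-6}$. For the first, the slice $\ve_0$ of $J\xi$ is a combination of matrices $\vv\otimes\vp_j$, $\vp_j\otimes\vw$ and $Y_\nu$. If $M=Y_{\mu\gamma}$ and $\mu$ is not a wire, then the matrix being projected is a multiple of $T_\mu\in\Var W$ by \eqref{eq:sum}. In all other cases, both $\lambda$ and the part of $M$ in $\Var U\otimes\Var U$ vanish.

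Next we choose a chart. A tangent vector at a term $\va\otimes\vb\otimes\vc$ of $\vx^\circ$ is uniquely of the form $\dot\va\otimes\vb\otimes\vc+\va\otimes\dot\vb\otimes\vc+\va\otimes\vb\otimes\dot\vc$ with $\dot\va\perp\va$ and $\dot\vb\perp\vb$. Send it to $(\va+\dot\va)\otimes(\vb+\dot\vb)\otimes(\vc+\dot\vc)$, and let $\psi$ do this for every term. The three summands are orthogonal and the terms have norms in $[1,2]$. Hence, for $\|\xi\|\le1$, we have $\psi(\xi)=\vx^\circ+\xi+\Oh(\|\xi\|^2)$ and $\deriv{\psi}{\xi}=\mathrm{id}+\Oh(\|\xi\|)$. Every $\vx\in\Var M$ within a small absolute distance of $\vx^\circ$ equals $\psi(\xi)$ with $\|\xi\|\le2\|\vx-\vx^\circ\|$. We have $\vx_0=\psi(\xi_0)$, where the only nonzero component of $\xi_0$ is $\theta(\vp_0\vee\vu_0)\otimes\ve_0$, and
\begin{equation}\label{eq:taylor}
 F(\psi(\xi))=J(\xi-\xi_0)+H(\xi,\xi)+H'(\xi,\xi,\xi)-B\otimes\ve_0 .
\end{equation}
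Here $H$ and $H'$ are symmetric multilinear maps, of norm $\Oh(1)$ by the Cauchy--Schwarz inequality. In $\xi_0+\zeta(\vz)$ the terms indexed by $\nu$ vary only in their third factor, so they do not contribute to $H$. Therefore
\begin{equation}\label{eq:H}
 \Pi H\bigl(\xi_0+\zeta(\vz),\xi_0+\zeta(\vz)\bigr)=Q(\vz)\qquad\text{for all }\vz\in\R^n.
\end{equation}

Now let $\vx=\psi(\xi)$ and $\vz$ be as in the statement, and put $t=\|\xi\|+\delta=\Oh(\sqrt\delta)$. Then $\|\vz\|=\Oh(t)$, and $J(\xi-\xi_0)=\Oh(t^2)$ by \eqref{eq:taylor}. The vector that Lemma~\ref{lem:kernel} assigns to $\xi-\xi_0$ differs from $\vz$ by $\Oh(t^2)$. Using \eqref{eq:Pi}--\eqref{eq:H}, we obtain
\begin{equation}\label{eq:reduce}
 \xi=\xi_0+\zeta(\vz)+\Oh^*(t^2),\qquad\Pi F(\vx)=Q(\vz)-B+\Oh^*(t^3).
\end{equation}
The coefficient of $\vu_\infty^2$ in the second equation gives $\|\vz\|^2=\Oh(\delta^2)+\Oh^*(t^3)$. By the first, $t^2\le\Oh(\delta^2)+\Oh^*(\sqrt\delta)\,t^2$. So $t=\Oh(\delta)$ if $c_0$ is large. Now \eqref{eq:dist} and \eqref{eq:res} follow from \eqref{eq:three}, \eqref{eq:Pi} and \eqref{eq:reduce}.

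Finally, let $\dot\xi$ be a unit tangent vector at $\vx^\circ$ and let $\vy=\deriv{(F\circ\psi)}{\xi}(\dot\xi)=J\dot\xi+2H(\xi,\dot\xi)+\Oh(\delta^2)$. Since $\deriv{\psi}{\xi}=\mathrm{id}+\Oh(\delta)$ and $\|\deriv{Q}{\vz}\|=\Oh(\delta)$, it suffices to bound $\|\vy\|$ from below by the right-hand side of \eqref{eq:kappa}, and we may assume $\|\vy\|=\Oh(\delta)$. Then $J\dot\xi=\Oh(\delta)$, so $\dot\xi=\zeta(\dot\vz)+\Oh^*(\delta)$ for some $\dot\vz$ by Lemma~\ref{lem:kernel}. By \eqref{eq:three}, $\|\dot\vz\|\ge\frac13-\Oh^*(\delta)$. Differentiating \eqref{eq:H} gives $\Pi\vy=\deriv{Q}{\vz}(\dot\vz)+\Oh^*(\delta^2)$, and the bound on $\|\Pi\|$ concludes the proof.
\end{proof}

\subsection{Exact decompositions}
The last claim of Theorem~\ref{thm:main} requires that there are no unexpected decompositions far from $\vx_0$.

\begin{proposition}\label{prop:global}
If $\theta=0$, then every point of $\Phi^{-1}(\tensor A)$ is, up to the order of its terms, some $\vx(\vz)$ with $Q(\vz)=B$.
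\end{proposition}
\begin{proof}
Let $\tensor A=\sum_l M_l\otimes\vf_l$ with $r$ matrices $M_l$ of rank $1$, and let $\Var H$ be their span. It contains the slices $Y_\nu$, whose span $\Var L$ has dimension $r-(2n+1)$. So, modulo $\Var L\otimes\R^{m_3}$, we can express $\tensor A$ using only $2n+1$ of the $M_l$ and new third factors. Restricting to $\Var P\otimes\Var P$ gives a decomposition of $\sum_j\vp_j^2\otimes\vc_j$. The $\vp_j$ are independent and the $\vc_j$ are pairwise independent, so by Kruskal's theorem \cite{Kruskal} this tensor has no other decomposition with at most $2n+1$ terms. After renumbering and scaling, $M_j=(\vp_j+\vv_j)\otimes(\vp_j+\vw_j)$ with $\vv_j,\vw_j\perp\Var P$, and
\[
 \textstyle\sum_j(\vv_j\otimes\vp_j+\vp_j\otimes\vw_j+\vv_j\otimes\vw_j)\otimes\vc_j-B\otimes\ve_0=\sum_\nu Y_\nu\otimes\vf'_\nu
\]
for some $\vf'_\nu$. Each $T_\mu$ vanishes on all columns $\vp_j$ or on all rows $\vp_j$. In the first case the right-hand side vanishes where the $\mu$-rows meet the columns $\vp_j$, so the $\mu$-parts of all $\vv_j$ are zero. In the second case the same holds for the $\vw_j$. Either way the $\mu$-block is zero, so the right-hand side has the form $\sum_\mu T_\mu\otimes\vd_\mu$. The rows and columns $\vp_j$ show that $\vv_j,\vw_j\in\Var U$. Thus \eqref{eq:linear} holds with equality outside $\Var U\otimes\Var U$, and the computation following it gives $M_j=X_j$ for some $\vz$. The part in $\Var U\otimes\Var U$ gives $Q(\vz)=B$.

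Now the $X_j$ and $Y_\nu$ form a basis of $\Var H$, and so do the $M_l$. It remains to show that every $M\in\Var H$ of rank $1$ is a multiple of some $X_j$ or $Y_\nu$, as the third factors are then determined. We use that a matrix of rank $1$ is determined by a row and a column that meet in a nonzero entry.

The matrix $M$ vanishes where $\mu$-rows meet $\mu'$-columns for $\mu\ne\mu'$, so at most one of its $\mu$-blocks is nonzero. If one is, it equals $\lambda D_\gamma$ by Lemma~\ref{lem:circuit}(b). Then $M-\lambda Y_{\mu\gamma}\in\Var V\otimes\Var V$, and hence $M=\lambda Y_{\mu\gamma}$. Otherwise $M=\sum_j\lambda_jX_j+T$ with $T\in\operatorname{span}\{T_\mu\}$, and the part in $\Var P\otimes\Var P$ shows that at most one $\lambda_j$ is nonzero.

If $\lambda_j\ne0$, then the rows and columns $\vp_l$ of $M$, and hence of $T$, vanish for $l\ne j$. A nontrivial combination of the $R_l$ has at least two nonzero rows, and one of the $C_l$ has at least two nonzero columns. So $T$ also vanishes on the row and column $\vp_j$, and $M=\lambda_jX_j$.

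Suppose finally that $M=T$. If some wire $R_l+\omega_l^2$ occurs in $T$, then $M$ has a nonzero row in $\Var U$, so all its rows lie in $\Var U$. Then no wire $C_{l'}-\omega_{l'}^2$ occurs, and the entry at $\omega_l^2$ is nonzero, a contradiction. The other wires are excluded symmetrically. So $M\in\Var W$, which is impossible because a symmetric matrix with zero diagonal does not have rank $1$.
\end{proof}

\section{Proof of the lower bounds}
We reduce from the following form of not-all-equal satisfiability \cite{Schaefer}. The unknowns $s_1,\dots,s_\ell\in\{\pm1\}$ are divided into triples, each subject to $s_is_j+s_js_k+s_ks_i=-1$, which says that its members are not all equal. In addition, the product $s_is_j$ is prescribed for some pairs from different triples. We call this a \textit{sign system}.

A 3SAT formula with three distinct variables per clause has an equisatisfiable sign system of linear size. Replace each clause with literals $a,b,c$ by the triples $(a,b,w)$ and $(\neg w,c,o)$, where $w$ is new and $o$ is shared by all clauses. Then give each occurrence its own unknown, and link consecutive occurrences of a variable. So solving sign systems is NP-hard, and under ETH it takes time $2^{\Omega(\ell)}$. We may assume that $\ell$ is large.

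Let $n\ge\ell$. Partition the unordered pairs in $\{1,\dots,n\}$ into \textit{classes} of at most three pairs, such that the pairs in $\{1,\dots,\ell\}$ lie in distinct classes. Consider the symmetric $n\times n$ matrices that have unit diagonal, are constant on each class, and satisfy the constraints with their $(i,j)$ entry in place of $s_is_j$. They form an affine space $E+\Var W$. No class occurs in two constraints, so we can choose $E$ with entries in $\{0,\pm1\}$. Let $I_{\Var C}$ be the symmetric indicator matrix of a class $\Var C$. A sparse basis of $\Var W$ consists of $I_{\Var C}$ for the unconstrained classes, and $I_{\Var C_2}-I_{\Var C_1}$, $I_{\Var C_3}-I_{\Var C_1}$ for the three classes of each triple. With a sufficiently large constant $c\in\mathbb N$, put
\[
 \delta=n^{-2c},\qquad\Delta=\sqrt\delta,\qquad\rho=\delta/n,\qquad K=n/\rho,\qquad B_0=\rho^2\bigl(P_{\Var W^\perp}E+n\,\vu_\infty^2\bigr).
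\]
Then $\|B_0\|\le2\delta^2$, and the instances below are computed in time $n^{\Oh(1)}$. For $\vs\in\{\pm1\}^n$ the point $\vx(\rho\vs)$ is at distance $\Oh^*(\delta)<\Delta$ from $\vx_0$.

In each case we show that, if the sign system is solvable, then a target exists and every admissible output reveals a solution. This suffices: run the algorithm for its allotted time and check the resulting signs.

\subsection{The residual}
We choose a residual that exactly cancels the Gauss--Newton part of the Hessian responsible for $\kappa$, and so exposes a hard quartic problem.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Take $n=\ell$, classes of size one, $\theta=\delta$, and $B=B_0+\delta^2(\vu_0^2+\vu_\infty^2)$. By \eqref{eq:Q},
\begin{align*}
 \|Q(\vz)-B\|^2&=\operatorname{dist}(\vz^2,\rho^2E+\Var W)^2+2\delta^2\|\vz\|^2+(\|\vz\|^2-n\rho^2-\delta^2)^2\\
 &=\operatorname{dist}(\vz^2,\rho^2E+\Var W)^2+(\|\vz\|^2-n\rho^2)^2+\sigma^2,\qquad\sigma:=\delta^2\sqrt{1+2/n}.
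\end{align*}
Let $\vs$ solve the sign system. Then $\|F(\vx(\rho\vs))\|=\sigma\le2\delta^2$ by \eqref{eq:exact}. The closed ball of radius $\Delta$ about $\vx_0$ meets $\Var M$ in a compact set, and by Proposition~\ref{prop:local} the minimizers of $f$ on it lie in the open ball.

Let $\vx_\star$ be any minimizer on the open ball, and let $\vz=\vz(\vx_\star)$. From $\|F(\vx_\star)\|\le\sigma$ and \eqref{eq:res} we get
\[
 \operatorname{dist}(\vz^2,\rho^2E+\Var W)^2\le\Oh(n^{-5}\delta^4)+\Oh^*(\delta^5)=\Oh(\rho^4/n).
\]
So $\vz^2/\rho^2$ is within $o(1)$ of $E+\Var W$ as $n\to\infty$. Hence $|z_i|=(1+o(1))\rho$ uniformly in $i$, and the signs of the $z_i$ satisfy each constraint up to $o(1)$. By integrality they solve the sign system. They can be read off from any point within $1/K=\rho/n$ of $\vx_\star$.

It remains to check that $\vx_\star$ is a target. The summand $\theta\,\vu_0\vee\vz$ in \eqref{eq:Q} gives $\varsigma_n(\deriv{Q}{\vz})\ge\sqrt2\,\delta$. By \eqref{eq:kappa}, $\kappa\le(3/\sqrt2+o(1))/\delta\le K$. Together with \eqref{eq:dist}, this yields for large $n$
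\[
 \kappa^2\|F(\vx_\star)\|\le\tfrac92+o(1)\le5,\qquad\kappa\|\vx_0-\vx_\star\|=\Oh(\rho\sqrt n/\delta)=\Oh(n^{-1/2})\le\alpha.\qedhere
\]
\end{proof}

\subsection{The radius}
Now take $\theta=0$ and $B=B_0$. With classes of size one, our bound on $\kappa\|\vx_0-\vx_\star\|$ is of order $\sqrt n$. To make it constant we encode the signs redundantly. The equations we use resemble the linearity test of \cite{BLR}. The idea of obtaining quasi-polynomial lower bounds by packing $\ell$ bits into dimension roughly $2^{\sqrt\ell}$ appears in \cite{HM,AIM}.

Let $h=\lceil\sqrt\ell\,\rceil$, and index the coordinates by the $n=(2^h-1)^2$ matrices $S\in\mathbb F_2^{h\times h}$ of rank $1$, the first $\ell$ being matrix units. For each matrix of rank $2$, the three pairs $\{S,S'\}$ that sum to it form a class. All other classes have size one. Distinct pairs of matrix units have distinct sums, as required. For $\Xi\in\mathbb F_2^{h\times h}$ define $\vs^\Xi\in\{\pm1\}^n$ by $s^\Xi_S=(-1)^{\operatorname{tr}(\Xi^TS)}$. The products $s^\Xi_Ss^\Xi_{S'}$ are constant on each class, and the first $\ell$ signs can be prescribed freely.

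\begin{lemma}\label{lem:code}
For these classes and $\vz=\rho\vs^\Xi$ we have $\varsigma_n(\deriv{Q}{\vz})\ge\frac23\|\vz\|$.
\end{lemma}
\begin{proof}
Write a direction as $\dot z_S=s^\Xi_S\phi_S$. Then $\deriv{Q}{\vz}(\dot\vz)=P_{\Var W^\perp}(\vz\vee\dot\vz)+2\rho(\sum_S\phi_S)\vu_\infty^2$. On each class, the entries of $\vz\vee\dot\vz$ are $\rho(\phi_S+\phi_{S'})$ up to a common sign, while the matrices in $\Var W$ are constant. Therefore
\begin{equation}\label{eq:var}
 \|\deriv{Q}{\vz}(\dot\vz)\|^2\ge2\rho^2\sum_{|\Var C|=3}V_{\Var C}+4\rho^2\Bigl(\sum_S\phi_S\Bigr)^2,
\end{equation}
where $V_{\Var C}$ is the sum of the squared deviations of the three numbers $\phi_S+\phi_{S'}$ from their mean.

Fix two planes in $\mathbb F_2^h$. The matrices $ab^T$ with $a\ne0$ in the first and $b\ne0$ in the second form a $3\times3$ grid. Six matrices $M$ of rank $2$ have these planes as column and row space. Their classes partition the $18$ pairs of cells that lie in different rows and columns. In bases of the planes, $ab^T$ occurs in the class of $M$ exactly when $b^TM^{-1}a=1$. So the cells missed by a class are the graph of a permutation, and each of the six permutations arises once.

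Let $\Gamma$ be the adjacency matrix of the $18$ pairs. It is the Kronecker square of the adjacency matrix of a triangle, so its least eigenvalue is $-2$. Let $\varphi$ be the restriction of $\phi$ to the grid minus its mean; subtracting a constant does not change $V_{\Var C}$. Each cell lies in four pairs and on two permutations, and each pair lies on one permutation. So the sum of $V_{\Var C}$ over the six classes is
\[
 \bigl(4\|\varphi\|^2+\varphi^T\Gamma\varphi\bigr)-\tfrac13\bigl(2\|\varphi\|^2+\varphi^T\Gamma\varphi\bigr)\ge2\|\varphi\|^2=\tfrac29\sum(\phi_S-\phi_{S'})^2,
\]
where the last sum is over all $36$ pairs of cells. Every class of size three belongs to exactly one grid, and any two matrices of rank $1$ lie in at least one common grid. Hence $\sum V_{\Var C}\ge\frac29\bigl(n\|\phi\|^2-(\sum_S\phi_S)^2\bigr)$. Now \eqref{eq:var} gives $\|\deriv{Q}{\vz}(\dot\vz)\|^2\ge\frac49n\rho^2\|\phi\|^2=\frac49\|\vz\|^2\|\dot\vz\|^2$.
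\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
For any choice of classes, $Q(\vz)=B_0$ holds if and only if $\vz=\rho\vs$, where $\vs\in\{\pm1\}^n$ solves the sign system and $s_is_j$ is constant on each class. By Proposition~\ref{prop:global}, every point of $\Phi^{-1}(\tensor A)$ is a reordering of such an $\vx(\rho\vs)$. Given a point within $1/K=\rho/n$ of it, we recover $\vs$ by trying each of the $r$ terms and reading the signs at $\vp_0\otimes\vu_i\otimes\ve_0$. It remains to find a target when the sign system is solvable.

For the first claim, use the classes of Lemma~\ref{lem:code}. Extend a solution to some $\vs^\Xi$, and put $\vz=\rho\vs^\Xi$ and $\vx_\star=\vx(\vz)$. Then $F(\vx_\star)=0$ by \eqref{eq:exact}. Proposition~\ref{prop:local} and Lemma~\ref{lem:code} give
\[
 \|\vx_0-\vx_\star\|\le(3+o(1))\|\vz\|,\qquad\kappa\le\frac{9/2+o(1)}{\|\vz\|}\le K .
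\]
So $\kappa\|\vx_0-\vx_\star\|\le13.5+o(1)\le14$ for large $n$, and $\vx_\star$ is a target. The instance has length $L=n^{\Oh(1)}=2^{\Oh(\sqrt\ell)}$. An algorithm running in time $L^{o(\log L)}$ would thus solve sign systems in time $2^{o(\ell)}$, contradicting ETH.

For the second claim, take $n=\ell$ and classes of size one, and put $\vz=\rho\vs$ and $\vx_\star=\vx(\vz)$ for a solution $\vs$. The diagonal entries of $Q$ give $\varsigma_n(\deriv{Q}{\vz})\ge2\rho$. By Proposition~\ref{prop:local}, $\kappa=\Oh(1/\rho)\le K$ and $\|\vx_0-\vx_\star\|=\Oh(\rho\sqrt n)$. Hence $\kappa^{1-\epsilon}\|\vx_0-\vx_\star\|=\Oh(\rho^\epsilon\sqrt n)\le1$ for $c\ge1/\epsilon$ and large $n$. So $\vx_\star$ is a target for $\Refine(\kappa^\epsilon,0)$, and the reduction takes polynomial time.
\end{proof}

\end{document}
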